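# Sharp Conditions for Identifying Any Number of Infection Sources in Geometric Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection may enter a network at several points, and an investigator may have only the subgraph of infected nodes to work from. We study exact recovery of the sources in geometric trees, whose subtrees grow polynomially at rates that differ by a factor of at most $\kappa$. Luo, Tay and Leng proved that two sources with degrees in $[d_{\min},d_{\max}]$ can be recovered with probability tending to one if $d_{\min}\ge \frac32+\kappa\sqrt{2d_{\max}}$. We show that the sharp condition is $(d_{\min}-1)(d_{\min}-2)>\kappa^2$, and we remove the restriction to two sources. Suppose that each source has at least $D$ subtrees leading away from the others. Recovery is possible exactly for $\kappa<\sqrt D$ if the number of sources is unknown, for $\kappa<\sqrt{D(D-1)}$ if it is known, and for $\kappa<D$ if the growth constants are known. Beyond these thresholds we determine the optimal worst-case detection probability, which is either zero or the reciprocal of an integer. A linear-time algorithm attains it.

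## I. Introduction

Many outbreaks have more than one origin. Malware can be planted on several machines at once, and a false story can be released from several accounts. By the time the outbreak is noticed, the order of the infections has usually been lost. What remains is the set of infected nodes and the links among them. We ask when this snapshot determines all of the sources, and how the answer depends on what is known beforehand.

### A. Related Works

Shah and Zaman [1] introduced source detection for the susceptible-infected (SI) model. They call a tree *geometric* if the subtree at each neighbor $u$ of the source satisfies

$$br^\alpha\le n(u,r)\le cr^\alpha\qquad\text{for all } r\ge1, \tag{1}$$

where $n(u,r)$ counts the nodes of that subtree at distance $r$ from $u$. If the source has degree greater than $1+c/b$, their estimator is *consistent*: it is exactly right with probability tending to one. In [2] they extended this to spreading times with exponential moments.

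The closest earlier work is by Luo, Tay and Leng [3]. For two sources, they impose (1) at every non-source node $u$ on or adjacent to the path between the sources, using the subtree that hangs from $u$ away from the path. (This is how the definition is used in [3, Lemma 3]. Imposing (1) at the sources as well would contradict (2) below.) Their main theorem [3, Theorem 2] gives a consistent estimator when the source degrees lie in $[d_{\min},d_{\max}]$ and

$$d_{\min}\ge \frac32+\frac cb\sqrt{2d_{\max}}. \tag{2}$$

That estimator searches over all pairs of nodes and is tuned using $c/b$ and the degree bounds. Under (2) it also tells one source from two [3, Theorem 3]. For three or more sources, [3] offers a heuristic without a guarantee, and it proves no converse.

Later work on several sources gives guarantees of other kinds. These include localization within a constant distance on regular trees [4], optimality for a most-likely-path criterion [5], and convergence to a local optimum [6]. Spencer and Srikant [7] showed that two sources on a line cannot be localized. See [8] for a recent survey. We know of no earlier result that weakens (2) or proves exact recovery of three or more sources in geometric trees.

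Some of our tools have antecedents. Scoring a node by the components left after its removal is standard in root finding [1], [9], [10]. Descending to a minimal subtree that exceeds a threshold is a step in the tree partitioning algorithm of Kundu and Misra [11]. Our converse uses the classical exact coupling of random walks [12], [13].

### B. Our Contributions

Let $\kappa=c/b$. Let $D$ be a lower bound on the number of subtrees at each source that lead away from the other sources, so that $D=d_{\min}-1$ for two sources.

(i) We identify any finite number of sources, with no prior bound on that number, whenever $\kappa^2<D$. Condition (2) implies $2\kappa^2<D$, so this range contains those of both theorems in [3].

(ii) If the number of sources is known, $\kappa^2<D(D-1)$ suffices. If the growth constants are known, $\kappa<D$ suffices. No upper bound on the degrees and no separation between the sources is needed.

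(iii) All three conditions are necessary. More precisely, we find the optimal worst-case detection probability for every $D$ and $\kappa$ (Theorem 2). For two sources, the condition is sharp even within the class of trees considered in [3] (Theorem 3).

(iv) Our estimator runs in linear time and needs only that spreading times have a finite mean. For exponential spreading times, its error in (i) and (ii) decays exponentially in the observation time.

Section II sets up the model, Section III states the main results, and Section IV treats wider classes of networks. All proofs are in the appendices.

## II. Problem Formulation

Let $G$ be a locally finite tree and let $S^*$ be a set of $k\ge1$ **sources**, infected at time $0$. The edges carry independent copies of a nonnegative spreading time $X$ with mean $\mu\in(0,\infty)$. The infection time of a node is the smallest total spreading time along a path to it from a source. Exponential $X$ gives the model of [1], [3]. At time $t$ we observe the **infection graph** $T$ induced by the infected nodes, and we write $n=|T|$. The estimator is not told $G$, $t$ or the law of $X$.

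The **hull** $H$ is the smallest subtree containing $S^*$. By minimality,

$$\text{for every node } v,\text{ each component of } H-v \text{ contains a source.} \tag{3}$$

The non-source nodes are partitioned into finitely many rooted trees, which we call **limbs**:

- For each neighbor $u\notin H$ of a source, the subtree hanging from $u$ away from $H$ is a **source limb** of that source, rooted at $u$.
- For each $v\in H\setminus S^*$, the component of $v$ after the edges of $H$ are deleted is a **side limb**, rooted at $v$.

Let $N_W(r)$ be the number of nodes of a rooted tree $W$ at depth at most $r$, and put $\Phi(r)=r^{\alpha+1}/(\alpha+1)$. Fix an integer $D\ge2$ and a real $\kappa\ge1$.

**Assumption 1.** For some $\alpha,b>0$ and $c=\kappa b$, every limb satisfies $\limsup_{r} N_W(r)/\Phi(r)\le c$, and every source limb satisfies $\liminf_{r} N_W(r)/\Phi(r)\ge b$.

**Assumption 2.** Every source has at least $D$ source limbs. If $k=1$, the source has at least $D+1$.

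**Assumption 3.** Every node with three or more neighbors in $H$ has a neighbor outside $H$.

Let $\mathcal G(D,\kappa)$ be the class of pairs $(G,S^*)$ satisfying these assumptions. For $k\le2$, Assumption 3 is vacuous and Assumption 2 says that the source degrees are at least $D+1$. Summing (1) over $r$ gives Assumption 1. Hence the geometric trees of [1] and [3] belong to $\mathcal G(d_{\min}-1,c/b)$.

We distinguish three levels of prior knowledge. Each has a constant $\Lambda$ that will appear in the results.

| Setting | The estimator is given | $\Lambda$ |
|---|---|---|
| A | $D,\kappa$ | $D$ |
| B | $D,\kappa$ and $k$ | $D/(D-1)$ |
| C | $D,\kappa,\alpha,b$, with or without $k$ | $1$ |

In each setting, the **optimal detection probability** is

$$p^*=\sup_{\hat S}\ \inf_{(G,S^*)\in\mathcal G(D,\kappa)}\ \liminf_{t\to\infty}\ \mathbb P(\hat S=S^*),$$

where $\hat S$ ranges over all estimators, including randomized ones. In Setting C the infimum is over pairs that satisfy Assumption 1 with the given $\alpha$ and $b$.

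## III. Identifying Infection Sources for Geometric Trees

We first define a family of node sets indexed by a threshold, and show that a whole interval of thresholds yields $S^*$. We then locate this interval from the data, and finally show that no estimator does better.

### A. A Threshold Estimator

The *size* of a limb is its number of infected nodes. Let $U$ be the largest size of a limb and $L$ the smallest size of a source limb. Let $\Delta$ be the diameter of $T$, and put $R=t/\mu$. Call $T$ **developed** if it is finite and contains $H$ and all neighbors of $H$. A developed $T$ is connected.

The following lemma, proved in Appendix A, plays the role of [3, Lemma 3] but needs only a first moment.

**Lemma 1.** *Fix $(G,S^*)\in\mathcal G(D,\kappa)$ and $\epsilon\in(0,1)$. With probability tending to one, $T$ is developed and*

$$L\ge(1-\epsilon)b\,\Phi(R),\qquad U\le(1+\epsilon)c\,\Phi(R),\qquad |\Delta/2-R|\le\epsilon R. \tag{4}$$

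*If $\mathbb Ee^{\lambda X}<\infty$ for some $\lambda>0$, the failure probability is $O(e^{-\gamma t})$ for some $\gamma>0$.*

A **branch** at a node $v$ is a component of $T-v$. For $\theta\ge0$, define

$$w_\theta(v)=1+\sum_{\substack{B\text{ a branch at }v\\ |B|\le\theta}}|B|,\qquad S_\theta=\{v\in T: w_\theta(v)>\theta\}.$$

Thus a node is selected when its small branches together carry a large number of nodes. Appendix B proves the following.

**Lemma 2.** *If $T$ is developed and $U\le\theta\le DL$, then $S_\theta=S^*$.*

### B. Choosing the Threshold

The numbers $U$ and $L$ depend on the unknown sources. We bracket them by two observable statistics:

$$\sigma_A=\max_{v\text{ with at least three branches}}\ \ \min_{B\text{ a branch at }v}|B|,$$

$$\sigma_B=\min\{\theta\in\{0,1,\dots,n\}:|S_\theta|\le k\}.$$

The second is well defined because $S_n$ is empty. The proof of the next lemma is in Appendix C.

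**Lemma 3.** *Let $T$ be developed.*

*(a) We have $L\le\sigma_A\le U$.*

*(b) If $U\le DL$, then $\min\{U,(D-1)L\}\le\sigma_B\le U$.*

For $\kappa<D$, let $m$ be the least positive integer such that

$$\kappa\,\Lambda^{1/(m+1)}<D. \tag{5}$$

In particular, $m=1$ exactly when

$$\kappa<\sqrt D\ \ \text{(Setting A)},\qquad \kappa<\sqrt{D(D-1)}\ \ \text{(Setting B)},\qquad \kappa<D\ \ \text{(Setting C)}. \tag{6}$$

**Algorithm 1: Threshold Source Estimation**

1. If $T$ is disconnected or no node has three branches, return the empty set.
2. In Setting A or B, let $\sigma$ be $\sigma_A$ or $\sigma_B$, respectively. Draw $j$ uniformly from $\{1,\dots,m\}$ and set $\theta=\sigma\Lambda^{j/(m+1)}$.
3. In Setting C, set $\theta=b\sqrt{D\kappa}\;\Phi(\Delta/2)$.
4. Return $\hat S=S_\theta$.

Its guarantee is proved in Appendix D.

**Theorem 1.** *Let $\kappa<D$. Algorithm 1 runs in $O(n)$ time, and for every $(G,S^*)\in\mathcal G(D,\kappa)$,*

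$$\mathbb P(\hat S=S^*)\ge \frac1m-o(1)\qquad\text{as } t\to\infty.$$

*In particular, it is consistent under (6). If $X$ has an exponential moment, the $o(1)$ term is $O(e^{-\gamma t})$ for some $\gamma>0$.*

Under (6) the algorithm is deterministic, and in Settings A and B it does not use the value of $\kappa$.

### C. The Optimal Detection Probability

The converse rests on trees in which the infection forgets where it began. Call a locally finite rooted tree *one-ended* if exactly one infinite path starts at its root. We write $d_{\rm TV}$ for total variation distance. The next lemma is proved in Appendix E.

**Lemma 4.** *Let $X$ have a density. Form $G$ from a finite tree $F$ by joining the roots of finitely many one-ended trees to nodes of $F$. For any nonempty source sets $S,S'\subseteq F$, the total variation distance between the laws of the infected set under $S$ and under $S'$ tends to zero as $t\to\infty$.*

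In Appendix F we build such a tree that admits $m$ different source sets within $\mathcal G(D,\kappa)$. This gives our main result.

**Theorem 2.** *Let $X$ have a density. In each of Settings A, B and C,*

$$p^*=\begin{cases}1/m,&\kappa<D,\\ 0,&\kappa\ge D,\end{cases}$$

*with $m$ defined by (5). Hence a consistent estimator exists if and only if (6) holds. The upper bounds hold for every fixed $\alpha>0$, on trees of bounded degree, and even for estimators that are told $G$ and $t$. In Settings B and C, condition (6) remains necessary when $k$ is fixed at any value $k\ge2$.*

For example, with an unknown number of sources, $p^*=1/m$ on the interval $D^{1-1/m}\le\kappa<D^{1-1/(m+1)}$.

### D. Two Infection Sources

Assumption 1 is weaker than (1), so Theorem 2 leaves open whether the narrower class of [3] allows a better condition. It does not, as we show in Appendix G.

**Theorem 3.** *Let $X$ be exponential, and fix $\kappa\geq1$ and an integer $d_{\min}\ge4$. Consider the bounded-degree trees with two non-adjacent sources of degree at least $d_{\min}$ that are geometric in the sense of [3], with $c/b\le\kappa$. An estimator given only $d_{\min}$ and $\kappa$ can be consistent on this class if and only if*

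$$(d_{\min}-1)(d_{\min}-2)>\kappa^2. \tag{7}$$

*If (7) fails, the optimal detection probability is at most $1/2$, even when both source degrees equal $d_{\min}$.*

The table lists the smallest source degree that each condition permits. For (2) we take the most favorable case, $d_{\max}=d_{\min}$.

| $c/b$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Condition (2), from [3] | 5 | 11 | 53 | 203 |
| Algorithm 1, number of sources unknown | 3 | 6 | 27 | 102 |
| Algorithm 1, number of sources known | 3 | 4 | 7 | 12 |

## IV. Identifying Infection Sources for More General Networks

In Settings A and B, Algorithm 1 makes no use of the growth profile or of the shape of the hull. It therefore applies unchanged in the situations below. The proof is in Appendix H.

**Proposition 1.** *Consider Setting A or B, and suppose that (6) holds.*

*(a) Algorithm 1 is consistent if $H$ is any finite connected graph, possibly with cycles, that contains $S^*$ and satisfies (3), and $G$ is obtained by hanging trees from $H$ subject to Assumptions 1–3.*

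*(b) It is consistent if Assumption 1 holds with $\Phi(r)=\exp(r^\zeta)$ for some $\zeta\in(0,1/2)$, provided that $\mathbb EX^2<\infty$.*

*(c) Let $X$ have an exponential moment, and fix $\alpha$ and $b$. There are $\gamma,t_0>0$ such that the following holds for all $t\ge t_0$ and all $(G,S^*)\in\mathcal G(D,\kappa)$. Suppose that all limbs satisfy the upper bound in (1), all source limbs satisfy the lower bound, and each node of $H$ is within distance $t/(2\mu)$ of a source. Then the error probability is at most $Je^{-\gamma t}$, where $J$ is the number of nodes in or adjacent to $H$.*

Part (c) allows the number of sources to grow exponentially in $t$, and the distances between neighboring sources to grow linearly.

## V. Conclusion

We have determined when an arbitrary number of sources can be identified in a geometric tree, and the best detection probability when they cannot. One linear-time threshold rule is optimal under all three levels of prior knowledge.

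As in [1]–[3], the growth assumptions are made relative to the sources, and Lemma 4 shows that some such link between network and sources is needed. Our optimality statements are worst-case over the class. If $k$ is fixed rather than merely known, Appendix F still gives the value $1/m$ in Setting B for $k\ge\max\{2,m-1\}$. For smaller fixed $k$, or for fixed $k$ with $\kappa\ge D$, we have not determined the exact value.

## Appendix A: Proof of Lemma 1

Let $\Gamma_r$ be a sum of $r$ independent copies of $X$. Fix $\eta\in(0,1/2)$, and put $r_+=\lceil(1+\eta)R\rceil$ and $r_-=\lfloor(1-\eta)R\rfloor$.

*Upper bound.* Since $\lambda^{-1}\log\mathbb Ee^{-\lambda X}\to-\mu$ as $\lambda\downarrow0$, we can fix $\lambda>0$ with

$$\log\mathbb Ee^{-\lambda X}\le-\lambda\mu\,\frac{1+\eta/2}{1+\eta}.$$

Then

$$\mathbb P(\Gamma_{r_+}\le t)\le e^{\lambda t}\big(\mathbb Ee^{-\lambda X}\big)^{r_+}\le e^{-\lambda\eta t/2}.$$

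The infection enters a limb only through its root, and a limb has $O(t^{\alpha+1})$ nodes at depth $r_+$. By a union bound, outside an event of exponentially small probability, no limb is infected at depth $r_+$ or more. In that case $T$ is finite, $\Delta\le2r_++\operatorname{diam}(H)$, and

$$U\le\max_W N_W(r_+)\le(c+o(1))(1+\eta)^{\alpha+1}\Phi(R).$$

*Lower bound.* Put $\pi_t=\mathbb P(\Gamma_{r_-+1}>t)$. The weak law of large numbers gives $\pi_t\to0$. If $X$ has an exponential moment, Chernoff's bound makes $\pi_t$ exponentially small. A node within distance $r_-+1$ of a source is uninfected with probability at most $\pi_t$.

Consider the nodes of depth at most $r_-$ in a source limb. By Markov's inequality, the uninfected fraction of these nodes exceeds $\eta$ with probability at most $\pi_t/\eta$. Thus, outside an event of probability $O(\pi_t)$,

$$L\ge(b-o(1))(1-\eta)^{\alpha+2}\Phi(R).$$

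Source limbs are infinite, so we may fix a node of depth $r_-$ in each of two source limbs. For large $t$, these two nodes and all nodes in or adjacent to $H$ are infected, except with probability $O(\pi_t)$. Then $T$ is developed and $\Delta\ge2r_-$. Taking $\eta$ small in terms of $\epsilon$ and $\alpha$ gives (4). ∎

## Appendix B: Proof of Lemma 2

Here and in Appendix C, we identify each limb with its infected part.

The source limbs of a source $s$ are branches at $s$. There are at least $D$ of them, each with size in $[L,\theta]$. Hence $w_\theta(s)\ge1+DL>\theta$.

Now let $v$ be a non-source node, and let $W$ be its limb. Consider a branch at $v$ that contains a source.

- If $W$ is a side limb, the branch contains that source and all of its source limbs.
- If $W$ is a source limb, the branch contains $H$ and every source limb other than $W$. By Assumption 2 there are at least $D$ of these.

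In both cases the branch has more than $DL\ge\theta$ nodes, so it does not contribute to $w_\theta(v)$.

Every edge leaving $W$ ends in $H$. A branch at $v$ that is not contained in $W$ therefore meets $H$, and by (3) it contains a source. So all contributing branches lie in $W$, and $w_\theta(v)\le|W|\le U\le\theta$. ∎

## Appendix C: Proof of Lemma 3

(a) A source has at least $D+1\ge3$ branches. Each of them either is a source limb or contains another source together with its source limbs. Each thus has at least $L$ nodes, which gives $\sigma_A\ge L$.

For the upper bound, let $v$ have at least three branches. We claim that one of them is disjoint from $H$. If $v\notin H$, only one branch meets $H$. If $v\in H$, then $v$ has a neighbor outside $H$, since otherwise it would violate Assumption 3. That neighbor is infected, and its branch avoids $H$. A branch disjoint from $H$ lies in a single limb, so $\sigma_A\le U$.

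(b) Lemma 2 gives $S_U=S^*$, so $\sigma_B\le U$.

Call a set a *fan* if it consists of a node $v$ and some branches at $v$ that are disjoint from $H$. We claim that every fan with more than $\theta$ nodes meets $S_\theta$, and argue by induction on its size. If all of its branches have at most $\theta$ nodes, then $w_\theta(v)$ is at least the size of the fan, so $v\in S_\theta$. Otherwise one of its branches has more than $\theta$ nodes. That branch consists of a neighbor $u$ of $v$ and the branches at $u$ not containing $v$. It is a smaller fan, and the claim follows.

Now let $\theta<\min\{U,(D-1)L\}$, and let $W$ be a limb of size $U$. Then $W$ is a fan with more than $\theta$ nodes. So is each source together with its source limbs other than $W$. These $k+1$ fans are disjoint, so $|S_\theta|\ge k+1$. This gives the lower bound on $\sigma_B$. ∎

## Appendix D: Proof of Theorem 1

*Settings A and B.* Put $q=\Lambda^{1/(m+1)}>1$. By (5) we can choose $\epsilon>0$ with $q\kappa(1+\epsilon)\le D(1-\epsilon)$. On the event of Lemma 1 we then have $qU\le DL$. In both settings, Lemma 3 yields

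$$\min\{U,\,DL/\Lambda\}\le\sigma\le U.$$

Since $\Lambda=q^{m+1}$, it follows that $\sigma q^m\ge\min\{U,DL/q\}=U$.

Let $j\in\{1,\dots,m\}$ be least with $\sigma q^j\ge U$. Then $\sigma q^{j-1}\le U$, by minimality if $j>1$ and because $\sigma\le U$ if $j=1$. Therefore

$$U\le\sigma q^j\le qU\le DL.$$

The algorithm draws this $j$ with probability $1/m$, and then returns $S^*$ by Lemma 2.

*Setting C.* We have $c<b\sqrt{D\kappa}<Db$. On the event of Lemma 1, the ratio $\Phi(\Delta/2)/\Phi(R)$ lies between $(1-\epsilon)^{\alpha+1}$ and $(1+\epsilon)^{\alpha+1}$. For small $\epsilon$, (4) therefore gives $U\le\theta\le DL$, and Lemma 2 applies.

In every setting, the $o(1)$ term is at most the failure probability in Lemma 1.

*Running time.* One traversal of $T$ gives all $2(n-1)$ branch sizes. The quantities $\sigma_A$ and $\Delta$, and the set $S_\theta$ for a single $\theta$, then take $O(n)$ time.

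To find $\sigma_B$, sort all branch sizes by counting sort. Suppose that the branches at $v$ have sizes $a_1\le\dots\le a_d$, and set $a_0=0$ and $a_{d+1}=\infty$. Then $v\in S_\theta$ exactly when $\theta$ lies in one of the disjoint intervals

$$\big[a_i,\ \min\{a_{i+1},\,1+a_1+\dots+a_i\}\big),\qquad 0\le i\le d.$$

There are $O(n)$ intervals in total, with endpoints in $\{0,\dots,n\}$. One pass of prefix sums gives $|S_\theta|$ for all $\theta\in\{0,\dots,n\}$. ∎

## Appendix E: Proof of Lemma 4

We use the following classical fact ([12]; see also [13, Theorem 1.1 and (1.5)]). If $X$ has a density, then for every real $x$,

$$\delta_r(x):=d_{\rm TV}(x+\Gamma_r,\ \Gamma_r)\to0\qquad\text{as } r\to\infty. \tag{8}$$

Fix $r$. In the $i$th attached tree, let $z_i$ be the node at depth $r$ on the infinite path. Let $Z$ be the set of nodes of $G$ that are neither some $z_i$ nor a descendant of one. It induces a locally finite tree with no infinite path, so it is finite by König's lemma.

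Under the source set $S$, let $\xi_i$ be the infection time of the node of $F$ to which the $i$th tree is joined. These times depend only on the spreading times in $F$. The node $z_i$ is infected at time $\xi_i+\Gamma^{(i)}$, where the $\Gamma^{(i)}$ are independent copies of $\Gamma_{r+1}$, independent of $(\xi_i)_i$. Conditioning on $(\xi_i)_i$ gives

$$d_{\rm TV}\big((\xi_i+\Gamma^{(i)})_i,\ (\Gamma^{(i)})_i\big)\le\sum_i\mathbb E\,\delta_{r+1}(\xi_i).$$

The same bound holds under $S'$, with the corresponding times $\xi_i'$.

Let $V_t$ and $V_t'$ be the infected sets under $S$ and $S'$. The set $V_t\cup Z$ is a function of the infection times of the $z_i$ and of the spreading times below the $z_i$. The latter are independent of the former, and the function does not depend on the source set. Since $Z$ is finite, $V_t\cup Z=V_t$ with probability tending to one, and likewise for $V_t'$. Hence

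$$\limsup_{t\to\infty}d_{\rm TV}(V_t,V_t')\le\sum_i\mathbb E\big[\delta_{r+1}(\xi_i)+\delta_{r+1}(\xi_i')\big].$$

By (8) and bounded convergence, the right side tends to zero as $r\to\infty$. ∎

## Appendix F: Proof of Theorem 2

Theorem 1 gives the lower bound. For the upper bound, suppose that a tree as in Lemma 4 has distinct source sets $S_0,\dots,S_{M-1}\subseteq F$. Suppose also that all of the pairs $(G,S_i)$ lie in $\mathcal G(D,\kappa)$ and give the estimator the same prior knowledge. By Lemma 4, every estimator satisfies

$$\sum_{i}\mathbb P_{S_i}(\hat S=S_i)\le\sum_i\mathbb P_{S_0}(\hat S=S_i)+o(1)\le1+o(1), \tag{9}$$

even if it knows $G$ and $t$. Hence $p^*\le1/M$. It remains to construct such trees.

**One-ended trees of prescribed growth.** Fix $\alpha>0$. Say that a rooted tree $W$ has *weight* $a$ if $N_W(r)/\Phi(r)\to a$. Joining several trees to a new root adds their weights.

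For $a>0$, put $g_r=\lceil ar^\alpha\rceil$, $\ell_0=1$ and $\ell_{r+1}=\min\{2\ell_r,g_{r+1}\}$. Let $Y(a)$ be the tree with nodes $1,\dots,\ell_r$ at depth $r$, in which node $i$ has parent $\lceil i/2\rceil$ at the previous depth. Its degrees are at most three.

The sequence $\ell_r$ doubles whenever it misses $g_r$, so it equals $g_r$ infinitely often. Since $g_{r+1}\le2g_r$ for large $r$, it equals $g_r$ eventually. Thus $Y(a)$ has weight $a$.

The nodes numbered $1$ form an infinite path. For each $r$ and all large $s$ we have $\ell_{r+s}\le2^s$, so every node at depth $r+s$ descends from node $1$ at depth $r$. Hence $Y(a)$ is one-ended.

**The finite tree.** For $h\ge2$, let $F_h$ have nodes $o,x_1,\dots,x_h,y_1,\dots,y_h$ and edges $ox_j$ and $x_jy_j$.

**The case $\kappa<D$.** There is nothing to prove if $m=1$, which covers Setting C. In Setting A or B, take any $M$ with $2\le M\le m$. Minimality of $m$ gives $D\Lambda^{-1/M}\le\kappa$. Choose $h\ge\max\{2,M-1\}$ and put

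$$\beta_j=\Lambda^{-\min\{j,M\}/M},\qquad j\ge0.$$

Join $D$ copies of $Y(\beta_j)$ to each $y_j$. Complete the tree, and define $S_i$ for $0\le i\le M-1$, as follows.

- *Setting A.* Join one copy of $Y(1)$ to $o$ and $D$ copies to each $x_j$. Let $S_i=\{x_1,\dots,x_h\}\cup\{y_j:j\le i\}$.
- *Setting B.* Join $D-1$ copies of $Y(1)$ to $o$ and to each $x_j$. Let $S_i=\{y_j:j\le i\}\cup\{x_j:j>i\}$. Every $S_i$ has $h$ elements.

In both settings, each source has at least $D$ source limbs. For a source $x_j$ in Setting B, one of these is rooted at $y_j$. Only $o$ can have three neighbors in the hull, and $o$ has a neighbor outside it. So Assumptions 2 and 3 hold.

With respect to $S_i$, every limb is of one of four types:

- a copy of $Y(\beta_j)$ with $j\le i$;
- a copy of $Y(1)$;
- a side limb, of weight $D/\Lambda$ (that is, $1$ in Setting A and $D-1$ in Setting B);
- the source limb rooted at some $y_j$ with $j>i$, of weight $D\beta_j$.

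The first two types have weights in $[\beta_i,1]$. The last two have weights in $[D/\Lambda,\,D\beta_{i+1}]$. Since $D/\Lambda\ge1$, all weights lie in $[\beta_i,D\beta_{i+1}]$, and

$$D\beta_{i+1}/\beta_i=D\Lambda^{-1/M}\le\kappa.$$

Thus Assumption 1 holds with $b=\beta_i$. Taking $M=m$ in (9) gives $p^*\le1/m$. In Setting B, taking $M=2$ and $h=k$ rules out consistency for each fixed $k\ge2$.

**The case $\kappa\ge D$.** Fix any $b>0$. Join $D-1$ copies of $Y(b)$ to $o$ and to each $x_j$, and $D$ copies to each $y_j$. Consider the $2^h$ sets formed by choosing one of $x_j,y_j$ for each $j$. Each satisfies Assumptions 2 and 3, and its limb weights lie in $\{b,(D-1)b,Db\}\subset[b,\kappa b]$. These sets share the values of $\alpha$, $b$ and $k=h$. By (9), the optimal detection probability with $h$ sources is at most $2^{-h}$ in every setting. Letting $h\to\infty$ gives $p^*=0$. ∎

## Appendix G: Proof of Theorem 3

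Put $D=d_{\min}-1\ge3$. Sufficiency of (7) is Theorem 1 in Setting B.

For necessity, take $\alpha=1$ and $a=\sqrt{D/(D-1)}\in(1,3/2)$. The recursion in Appendix F gives exactly $\lceil ar\rceil$ nodes at depth $r\ge1$ in $Y(a)$, and exactly $r$ in $Y(1)$. Starting from $F_2$, join $D-1$ copies of $Y(a)$ to each of $o,x_1,x_2$, and $D$ copies of $Y(1)$ to each of $y_1,y_2$. The nodes $x_j$ and $y_j$ all have degree $d_{\min}$.

Four kinds of rooted subtree occur when we check (1). The bounds below hold for every $r\ge1$.

| Subtree | Nodes at depth $r$ | Lower bound | Upper bound |
|---|---|---|---|
| $Y(1)$ | $r$ | $r$ | $r$ |
| $Y(a)$ | $\lceil ar\rceil$ | $ar$ | $2r$ |
| A node with $D-1$ copies of $Y(a)$ | $(D-1)\max\{1,\lceil a(r-1)\rceil\}$ | $ar$ | $(D-1)ar$ |
| A node with $D$ copies of $Y(1)$ | $D\max\{1,r-1\}$ | $ar$ | $Dr$ |

They follow from $D\ge3$, from $r-1\ge r/2$ for $r\ge2$, and from $\lceil a(r-1)\rceil\le ar$. Note also that $2\le(D-1)a\le D$.

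For the sources $\{x_1,x_2\}$, only the last three kinds occur, so (1) holds with $(b,c)=(a,D)$. For the sources $\{y_1,y_2\}$, only the first three occur, so (1) holds with $(b,c)=(1,(D-1)a)$. In both cases $c/b=\sqrt{D(D-1)}$, which is at most $\kappa$ when (7) fails. Now apply the bound (9) with $M=2$. ∎

## Appendix H: Proof of Proposition 1

(a) Appendices A–C use only the following structural facts besides Assumptions 1–3. The graph $H$ is finite, connected and satisfies (3), and each limb is a tree joined to the rest of the network only by edges from its root to $H$. These facts still hold, so the consistency argument of Appendix D applies.

(b) It suffices to show that, with probability tending to one, $T$ is developed and the bounds on $L$ and $U$ in (4) hold. Fix $\nu\in(1/2,1-\zeta)$, and now take $r_-=\lfloor R-R^\nu\rfloor$ and $r_+=\lceil R+R^\nu\rceil$. Then $\Phi(r_\pm)/\Phi(R)\to1$, and $\pi_t\to0$ by Chebyshev's inequality. The lower-bound argument of Appendix A therefore applies, and gives the bound on $L$ and the infection of $H$ and its neighbors.

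For the upper bound, let $r=R+x$ with $x\ge R^\nu$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's method give

$$\mathbb P(\Gamma_r\le t)\le\exp\Big(-\frac{\mu^2x^2}{2r\,\mathbb EX^2}\Big).$$

For large $t$ we have $x/r\ge R^{\nu-1}/2$. Concavity of $r^\zeta$ also gives $N_W(r)\le2c\,\Phi(R)\exp(xR^{\zeta-1})$. Since $\nu>\zeta$, there is a constant $a>0$ such that the expected number of infected nodes of $W$ at depth at least $r_+$ is at most

$$2c\,\Phi(R)\sum_{r\ge r_+}\exp\big(-a(r-R)R^{\nu-1}\big)=\Phi(R)\cdot O\big(R^{1-\nu}e^{-aR^{2\nu-1}}\big)=o(\Phi(R)).$$

Hence $T$ is almost surely finite for large $t$. The remaining nodes of $W$ number at most $N_W(r_+)\le(c+o(1))\Phi(R)$, so Markov's inequality gives the bound on $U$.

(c) Summing (1) makes the growth estimates in Appendix A uniform over limbs and over pairs $(G,S^*)$. For large $t$, every node in or adjacent to $H$ is within distance $r_-+1$ of a source. The union bounds range over at most $J$ limbs and $J$ such nodes, and each term is exponentially small uniformly in the pair. The diameter estimate is not used in Settings A and B. ∎
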